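\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,bm,amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumpt}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\renewcommand{\labelenumi}{(\alph{enumi})}

\newcommand{\vc}{\bm}
\newcommand{\wt}{\widetilde}
\newcommand{\Qn}{{}_{(n)}\vc{Q}_n}
\newcommand{\vpin}{{}_{(n)}\vc{\pi}_n}
\newcommand{\pin}{{}_{(n)}\pi_n}
\newcommand{\sfBM}{\mathsf{BM}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbU}{\mathbb{U}}
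\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\rme}{{\rm e}}

\title{\bf Sharp truncation error bounds for continuous-time
block-monotone Markov chains without drift conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total variation error in the stationary distribution
caused by the last-column-block-augmented truncation of a
continuous-time Markov chain. For every ergodic block-monotone chain,
we bound this error by the phase-wise stationary tail probabilities
alone. The bound involves no drift condition, mixing rate or
transition rate. Over all such chains with a prescribed tail majorant,
it equals the worst-case error asymptotically, including the constant.
Moreover, no method that reads only the retained rows of the generator
can reduce the worst-case error asymptotically by more than a factor
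of two. We then give explicit bounds under drift conditions with an
arbitrary nondecreasing rate function. For a chain block-wise
dominated by an ergodic block-monotone chain with drift toward level
zero, our bound strictly improves that of Masuyama (2017) at every
truncation level and does not contain the diagonal of the generator.
If the chain is itself block-monotone, the drift may be toward any
finite set of levels, and no minorization condition is needed. An
example shows that this fails under domination alone. The results are
applied to a queue with batch Markovian arrivals.
\end{abstract}

\section{Introduction}\label{sec-intro}

The subject of this paper is the computation of the stationary
distribution vector of a continuous-time Markov chain with infinitely
many levels, each consisting of $d$ phases. A standard method keeps
the levels $0,1,\dots,n$ and redirects every jump above level $n$ to
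level $n$, without altering its destination phase. This is the {\it
last-column-block-augmented (LC-block-augmented) truncation}. To
choose $n$, one needs a bound for the distance between the true
stationary distribution vector $\vc{\pi}$ and the computed one $\vpin$.

Such bounds have mostly been obtained for monotone chains. Gibson and
Seneta~\cite{Gibs87} showed that, for $d=1$, the last-column
augmentation is the best one in the stochastic order, and Li and
Zhao~\cite{LiZh00} extended this to block-monotone Markov chains
(BMMCs). Convergence rates for $d=1$ were studied by
Simonot~\cite{Simo95} and by Simonot and Song~\cite{Simo96}. The
latter paper relates the rate, under geometric recurrence, to the
radius of convergence of the generating function of $\vc{\pi}$.
Computable bounds in discrete time are due to Tweedie~\cite{Twee98}
and Liu~\cite{Liu10} for $d=1$, and to Masuyama~\cite{Masu15,Masu16}
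for BMMCs, under geometric and subgeometric drift conditions.
Daly~\cite{Daly22} treated monotone single-birth chains by Stein's
method.

Our starting point is the continuous-time result of
Masuyama~\cite[Theorem~5.1]{Masu17}. It assumes that the generator
$\vc{Q}$ is block-wise dominated by a block-monotone generator
$\wt{\vc{Q}}$ having a Lyapunov function $\vc{v}$ with exponential
drift at every level other than zero. The bound is of order
$x\log(1/x)$, where $x=\sum_j|\wt{q}(n,j;n,j)|/v(n,j)$. This result
has three limitations. First, it needs exponential ergodicity. Second,
it deteriorates with the transition rates and need not tend to zero.
Third, it is poor when level zero is rarely visited (see
Remark~\ref{rem-level-zero}), and its extension to a larger
exceptional set \cite[Corollary~5.1]{Masu17} requires direct jumps
from that set to level zero.

Later work has concentrated on chains without monotonicity.
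Masuyama~\cite{Masu17b} obtained bounds under a general drift
condition, with a constant defined through the resolvent of the chain;
see also Liu, Li and Masuyama~\cite{LiuLi18}. Infanger, Glynn and
Liu~\cite{InfaGL22} proved the convergence of arbitrary augmentations
on sublevel sets of a Lyapunov function. Infanger and
Glynn~\cite{InfaG22} gave a posteriori bounds for a different
approximation, based on excursions from a finite set. Bu and
Zhao~\cite{BuZh26} approximated the censored chain in the M/G/1-type
case. The area is surveyed in \cite{Kunt21}.

We show that, for a BMMC, no information on the speed of convergence
to stationarity is needed. Suppose that $\vc{Q}$ is block-monotone and
ergodic and that, given any phase, the stationary probability of
exceeding level $k$ is at most $\theta(k)$. We first prove that
\begin{equation}
\|\vpin-\vc{\pi}\|\le 2\min_{m=0,1,\dots}\{m\,\theta(n)+\theta(2m)\}.
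\label{intro-bound}
\end{equation}
We then prove that, for every positive nonincreasing $\theta$ tending
to zero, the right hand side is asymptotically equal to the largest
error among such chains. A single chain with a bounded generator
attains it asymptotically along a subsequence. For example, a tail of
order $n^{-\alpha}$ guarantees an error of order
$n^{-\alpha^2/(\alpha+1)}$, and in general nothing better. Finally, we
return to drift conditions. In the dominated setting of
\cite[Theorem~5.1]{Masu17} we obtain a strictly smaller bound, which
is free of $\wt{q}(n,j;n,j)$ and allows any nondecreasing drift rate.
When $\vc{Q}$ itself is block-monotone, we also allow any finite
exceptional set of levels, with no reachability constant. We show by
an example that neither this extension nor (\ref{intro-bound}) holds
under domination alone.

Five sections follow. Section~\ref{sec-prelim} fixes the notation.
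Section~\ref{sec-tail} proves the bounds that need no drift condition,
and Section~\ref{sec-sharp} proves their worst-case optimality.
Section~\ref{sec-drift} contains the bounds under drift conditions,
and Section~\ref{sec-appl} treats a queueing model. Two auxiliary
lemmas are placed in the appendices.

\section{Basic definitions and notation}\label{sec-prelim}

We largely keep the notation of \cite{Masu17}. Thus
$\bbZ_+=\{0,1,\dots\}$, $\bbN=\{1,2,\dots\}$, $\bbD=\{1,\dots,d\}$ and
$\bbF=\bbZ_+\times\bbD$. The state $(k,i)$ has level $k$ and phase
$i$. The sets of states with level at most $n$ and greater than $n$
are $\bbF^{\leqslant n}$ and $\bbF^{>n}$, respectively. We write
$\vc{e}$ for a column vector of ones, $\vc{1}_{\bbC}$ for the
indicator vector of a set $\bbC$, and $\vc{1}_K$ for that of
$\bbF^{\leqslant K}$. For a row vector $\vc{\eta}$ and a column vector
$\vc{g}\ge\vc{0}$, put
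\[
\eta(\bbC)=\sum_{x\in\bbC}\eta(x),\qquad
\|\vc{\eta}\|_{\vc{g}}=\sum_x|\eta(x)|g(x),\qquad
\|\vc{\eta}\|=\|\vc{\eta}\|_{\vc{e}}.
\]
Two probability vectors satisfy
$\|\vc{\eta}-\vc{\eta}'\|=2\sum_x(\eta(x)-\eta'(x))^+$, where
$y^+=\max(y,0)$.

By a {\it generator} we mean a stable and conservative $q$-matrix,
which may be unbounded. It is {\it regular} if its Markov chain does
not explode, and {\it ergodic} if it is regular, irreducible and
positive recurrent. A probability vector $\vc{\eta}$ is stationary for
a regular generator $\vc{G}$ if and only if $\vc{\eta}\vc{G}=\vc{0}$
(see \cite{Ande91,Kunt21}). For a generator $\vc{Q}=(q(k,i;\ell,j))$
on $\bbF$, let
\[
s(k,i;\ell,j)=\sum_{m=\ell}^{\infty}q(k,i;m,j),\qquad
r(k,i;\ell,j)=\sum_{m=0}^{\ell}q(k,i;m,j).
\]
Symbols with a tilde refer to a second generator $\wt{\vc{Q}}$ on
$\bbF$.

\begin{defn}[\cite{Masu17}]\label{defn-BM}
We call $\vc{Q}$ {\it block-monotone}, and write $\vc{Q}\in\sfBM_d$,
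if $s(k-1,i;\ell,j)\le s(k,i;\ell,j)$ whenever $k\in\bbN$ and
$(k,i)\neq(\ell,j)$. We say that $\wt{\vc{Q}}$ {\it block-wise
dominates} $\vc{Q}$, and write $\vc{Q}\prec_d\wt{\vc{Q}}$, if
$s\le\wt{s}$ everywhere.
\end{defn}

\begin{prop}[{\cite[Lemmas 3.1 and 3.3]{Masu17}}]\label{prop-phase}
Let $\vc{Q}\prec_d\wt{\vc{Q}}\in\sfBM_d$, where $\vc{Q}=\wt{\vc{Q}}$
is allowed. Then $\xi(i,j):=s(k,i;0,j)=\wt{s}(k,i;0,j)$ does not
depend on $k$. If $\wt{\vc{Q}}$ is regular, its phase process is a
Markov chain with generator $\vc{\Xi}=(\xi(i,j))$.
\end{prop}

\begin{defn}\label{defn-LC}
For $n\in\bbN$, the {\it LC-block-augmented truncation} $\Qn$ of
$\vc{Q}$ is the generator on $\bbF^{\leqslant n}$ whose
$(k,i;\ell,j)$th element is $q(k,i;\ell,j)$ if $\ell<n$ and
$s(k,i;n,j)$ if $\ell=n$. Its stationary distribution vector, extended
by zeros to $\bbF$, is denoted by $\vpin=(\pin(k,i))$.
\end{defn}

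In \cite{Masu17}, the states in $\bbF^{>n}$ are appended to $\Qn$ as
transient states, which gives the same $\vpin$. Throughout this paper,
$\vc{Q}$ is block-wise dominated by an ergodic block-monotone
generator, possibly itself. Then $\vc{Q}$ is regular, and both its
stationary distribution vector $\vc{\pi}$ and $\vpin$ exist and are
unique (see \cite[Lemmas 3.4 and 3.5]{Masu17} or
Lemma~\ref{lem-coupling} below).

\begin{rem}
If $\vc{P}$ is a block-monotone stochastic matrix, then
$\vc{P}-\vc{I}\in\sfBM_d$. Subtracting $\vc{I}$ also preserves
block-wise dominance, $\vc{\pi}$ and $\vpin$. Hence all our upper
bounds apply in discrete time as well.
\end{rem}

\section{Error bounds without drift conditions}\label{sec-tail}

The only hypothesis in this section is the following.

\begin{assumpt}\label{assumpt-BM}
$\vc{Q}\in\sfBM_d$ and $\vc{Q}$ is ergodic.
\end{assumpt}

Under this assumption $\vc{\Xi}$ is irreducible. Let
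$\vc{\varpi}=(\varpi(i))$ be its stationary distribution vector, and
let $\varpi_{\min}=\min_i\varpi(i)$. The phase processes of $\vc{Q}$
and $\Qn$ both have generator $\vc{\Xi}$, so that
\begin{equation}
\sum_{k=0}^{\infty}\pi(k,i)=\sum_{k=0}^{n}\pin(k,i)=\varpi(i),
\qquad i\in\bbD.
\label{eqn-marginal}
\end{equation}
For $(k,i)\in\bbF$, define
\[
F(k,i)=\sum_{m=0}^k\pi(m,i),\qquad
F_n(k,i)=\sum_{m=0}^k\pin(m,i),\qquad
\varepsilon_k=\max_{i\in\bbD}\frac{1}{\varpi(i)}\sum_{m>k}\pi(m,i).
\]
Thus $\varepsilon_k$ is the largest conditional tail probability given
the phase. Since $\vc{\pi}>\vc{0}$, we have $F>0$ and
$0<\varepsilon_k<1$. Moreover,
\begin{equation}
\varpi_{\min}\,\varepsilon_k\le\pi(\bbF^{>k})\le\varepsilon_k.
\label{ineqn-eps}
\end{equation}

Our first step is a maximum principle for $F$ and $F_n$.

\begin{lem}\label{lem-max}
Suppose that Assumption~\ref{assumpt-BM} holds, and let
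$w=c_1F+c_2F_n$, where $c_1$ and $c_2$ are real numbers with
$c_1+c_2>0$. If $w\ge0$ on $\bbF$ and $w(k,i)>0$ whenever $k\ge n$,
then $w>0$ on $\bbF$.
\end{lem}

\begin{proof}
Put $a(k,i;\ell,j)=r(k,i;\ell,j)-r(k+1,i;\ell,j)$. By
Proposition~\ref{prop-phase},
$r(k,i;\ell,j)=\xi(i,j)-s(k,i;\ell+1,j)$, and thus the block
monotonicity gives
\begin{equation}
a(k,i;\ell,j)\ge0,\qquad (k,i)\neq(\ell,j).
\label{ineqn-a}
\end{equation}
For $k>\ell$, the quantity $r(k,i;\ell,j)$ is nonnegative and
nonincreasing in $k$. It therefore has a limit
$r_{\infty}(i;\ell,j)\ge0$, and
\begin{equation}
r(k,i;\ell,j)=r_{\infty}(i;\ell,j)+\sum_{m=k}^{\infty}a(m,i;\ell,j).
\label{eqn-r}
\end{equation}
The series converges absolutely because at most one of its terms is
negative.

Let $\ell\le n-1$. The truncation does not change the columns with
level at most $n-1$. Summing the balance equations of the states
$(0,j),\dots,(\ell,j)$, we thus obtain
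\[
\sum_{(k,i)\in\bbF}\pi(k,i)r(k,i;\ell,j)
=\sum_{(k,i)\in\bbF}\pin(k,i)r(k,i;\ell,j)=0.
\]
We insert (\ref{eqn-r}), interchange the sums and use
(\ref{eqn-marginal}). The result is
\begin{equation}
(c_1+c_2)\sum_{i\in\bbD}\varpi(i)r_{\infty}(i;\ell,j)
+\sum_{(m,i)\in\bbF}w(m,i)a(m,i;\ell,j)=0,
\qquad (\ell,j)\in\bbF^{\leqslant n-1}.
\label{eqn-harmonic}
\end{equation}

Suppose that the zero set $\bbC\subseteq\bbF^{\leqslant n-1}$ of $w$
is not empty. For $(\ell,j)\in\bbC$, every term in
(\ref{eqn-harmonic}) is nonnegative by (\ref{ineqn-a}), and hence is
zero. It follows that
\begin{equation}
r_{\infty}(i;\ell,j)=0\quad(i\in\bbD),\qquad
a(m,i;\ell,j)=0\quad((m,i)\notin\bbC).
\label{eqn-vanish}
\end{equation}
Consider the finite nonempty set
\[
\bbU=\{(k,i)\in\bbF:\ (m,i)\in\bbC\text{ for some }m\ge k\}.
\]
If $(k,i)\notin\bbU$ and $(\ell,j)\in\bbC$, then (\ref{eqn-r}) and
(\ref{eqn-vanish}) give $r(k,i;\ell,j)=0$. This quantity is the total
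rate from $(k,i)$ to the states $(0,j),\dots,(\ell,j)$, all of which
lie in $\bbU$ and so differ from $(k,i)$. Every state in $\bbU$ arises
in this way. Hence $\bbU$ cannot be entered from outside, contrary to
the irreducibility of $\vc{Q}$.
\end{proof}

The lemma determines exactly the largest relative error of the
phase-wise distribution functions.

\begin{thm}\label{thm-ratio}
If Assumption~\ref{assumpt-BM} holds, then, for all $n\in\bbN$,
\begin{equation}
1\le\frac{F_n(k,i)}{F(k,i)}\le\frac{1}{1-\varepsilon_n},
\qquad (k,i)\in\bbF,
\label{ineqn-ratio}
\end{equation}
and the upper bound is attained at level $n$.
\end{thm}

\begin{rem}\label{rem-credit}
The lower bound in (\ref{ineqn-ratio}) is known
\cite[Theorem~4.1]{Masu17}. For $d=1$, the upper bound also follows
from known facts: the censored chain is an augmented truncation
\cite{Zhao96}, and the last-column augmentation is the stochastically
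largest one \cite{Gibs87}. For $d\ge2$ that argument is not available,
because censoring changes the phase process and so is not, in general,
a block augmentation. We also note that, for $d=1$, the array
$a$ in the proof of Lemma~\ref{lem-max} is the transposed generator of
the dual process of Siegmund~\cite{Sieg76}.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm-ratio}]
For $k\ge n$ we have $F_n(k,i)=\varpi(i)$. The definition of
$\varepsilon_n$ then gives (\ref{ineqn-ratio}) at these levels, with
equality on the right for $k=n$ and some $i$. If the upper bound
failed somewhere, $F_n/F$ would attain a maximum
$\Gamma>1/(1-\varepsilon_n)$ in the finite set $\bbF^{\leqslant n-1}$,
and $w=\Gamma F-F_n$ would contradict Lemma~\ref{lem-max}. If the
lower bound failed, $F_n/F$ would attain a minimum $\gamma<1$ there,
and $w=F_n-\gamma F$ would contradict the same lemma.
\end{proof}

We now pass to the total variation distance.

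\begin{thm}\label{thm-TV}
If Assumption~\ref{assumpt-BM} holds, then the following are true for
all $n\in\bbN$.
\begin{enumerate}
\item For every $i\in\bbD$ and $0\le k\le\ell$,
\[
\Big|\sum_{m=k}^{\ell}\{\pin(m,i)-\pi(m,i)\}\Big|
\le\varpi(i)\varepsilon_n.
\]
\item We have $\|\vpin-\vc{\pi}\|\le(n+2)\varepsilon_n$ and
\begin{equation}
2\pi(\bbF^{>n})\le\|\vpin-\vc{\pi}\|
\le2\min_{m\in\bbZ_+}\{m\varepsilon_n+\pi(\bbF^{>2m})\}.
\label{bound-TV}
\end{equation}
\item Let $g(k,i)=\beta^k$ with $\beta>1$. Then every vector
$\vc{\eta}$ supported on $\bbF^{\leqslant n}$ satisfies
\[
\|\vpin-\vc{\pi}\|_{\vc{g}}
\le\Big(1+\frac{1}{(\beta-1)\varpi_{\min}}\Big)
\|\vc{\eta}-\vc{\pi}\|_{\vc{g}}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $\Delta=F_n-F$ and $\Delta(-1,i)=0$. Theorem~\ref{thm-ratio} gives
\[
0\le\Delta(k,i)\le\varepsilon_nF_n(k,i)\le\varpi(i)\varepsilon_n.
\]
The sum in (a) equals $\Delta(\ell,i)-\Delta(k-1,i)$, which proves (a).

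Put $\sigma(k,i)=\pi(k,i)-\pin(k,i)$. By (a), each of the levels
$0,\dots,n$ contributes at most $\varepsilon_n$ to
$\|\vpin-\vc{\pi}\|$. The remaining levels contribute
$\pi(\bbF^{>n})\le\varepsilon_n$. This proves the first claim in (b).
For (\ref{bound-TV}), we use
$\|\vpin-\vc{\pi}\|=2\sum\sigma(k,i)^+$. The lower bound holds because
$\sigma=\pi$ on $\bbF^{>n}$. For the upper bound, note that
$\sigma(0,i)=-\Delta(0,i)\le0$. For $\ell\in\bbN$, the quantity
$\sigma(2\ell-1,i)^++\sigma(2\ell,i)^+$ is the sum of $\sigma(\cdot,i)$
over at most two consecutive levels, so it is at most
$\varpi(i)\varepsilon_n$ by (a). We apply this for $\ell=1,\dots,m$,
and use $\sigma^+\le\pi$ on $\bbF^{>2m}$, to obtain (\ref{bound-TV}).

Finally, let $R=\sum_{k>n}\sum_i\beta^k\pi(k,i)$. Then
$\|\vc{\eta}-\vc{\pi}\|_{\vc{g}}\ge R
\ge\beta^{n+1}\varpi_{\min}\varepsilon_n$ by (\ref{ineqn-eps}), whereas
(a) gives
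$\|\vpin-\vc{\pi}\|_{\vc{g}}\le R+\varepsilon_n\beta^{n+1}/(\beta-1)$.
This proves (c).
\end{proof}

Any estimate of the stationary tail makes Theorem~\ref{thm-TV}
computable. For instance, a moment bound is enough.

\begin{coro}\label{coro-moment}
Suppose that Assumption~\ref{assumpt-BM} holds and that
$\vc{\pi}\vc{f}\le b$ for a column vector $\vc{f}\ge\vc{e}$. The
latter is true, in particular, if $\vc{Q}\vc{v}\le-\vc{f}+b\vc{e}$ for
some $\vc{v}\ge\vc{0}$. Then (\ref{intro-bound}) holds with
\[
\theta(k)=\max_{i\in\bbD}\frac{b}{\varpi(i)\inf_{\ell>k}f(\ell,i)}.
\]
\end{coro}

\begin{proof}
The sufficient condition follows from Lemma~\ref{lem-mean}. Markov's
inequality gives $\varepsilon_k\le\theta(k)$, and it remains to apply
(\ref{bound-TV}) and (\ref{ineqn-eps}).
\end{proof}

\section{Worst-case optimality}\label{sec-sharp}

In this section, we show that the upper bound in (\ref{bound-TV}) is
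asymptotically exact for every tail class. Fix $d\in\bbN$ and a
nonincreasing function $\theta:\bbZ_+\to(0,\infty)$ with
$\theta(k)\to0$. Let $\mathcal{M}_d(\theta)$ be the set of generators
that satisfy Assumption~\ref{assumpt-BM} and
$\varepsilon_k\le\theta(k)$ for all $k\in\bbZ_+$. Define
\[
E(n)=2\min_{m\in\bbZ_+}\{m\,\theta(n)+\theta(2m)\}.
\]

\begin{thm}\label{thm-sharp}
The following are true.
\begin{enumerate}
\item Every $\vc{Q}\in\mathcal{M}_d(\theta)$ satisfies
$\|\vpin-\vc{\pi}\|\le E(n)$ for all $n\in\bbN$, and
\[
\lim_{n\to\infty}\ \sup_{\vc{Q}\in\mathcal{M}_d(\theta)}
\frac{\|\vpin-\vc{\pi}\|}{E(n)}=1.
\]
\item There is a bounded $\vc{Q}\in\mathcal{M}_d(\theta)$ such that
$\limsup_{n\to\infty}\|\vpin-\vc{\pi}\|/E(n)=1$.
\item For each $n$, let $\widehat{\vc{\pi}}_n(\vc{Q})$ be any
probability vector on $\bbF$ that depends on $\vc{Q}$ only through its
rows indexed by $\bbF^{\leqslant n}$. Then
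\[
\liminf_{n\to\infty}\ \sup_{\vc{Q}\in\mathcal{M}_d(\theta)}
\frac{\|\widehat{\vc{\pi}}_n(\vc{Q})-\vc{\pi}\|}{E(n)}\ge\frac12.
\]
\end{enumerate}
\end{thm}

\begin{rem}
If $\theta(k)=\beta^{-k}$ with $\beta>1$, then $E(n)\sim n\beta^{-n}$.
If $\theta(k)=(k+1)^{-\alpha}$ with $\alpha>0$, then
\[
E(n)\sim\Big(1+\frac1\alpha\Big)(2\alpha)^{1/(\alpha+1)}\,
n^{-\alpha^2/(\alpha+1)}.
\]
Hence, for one fixed BMMC with bounded rates, the error can exceed the
discarded mass $\pi(\bbF^{>n})$ by a power of $n$ infinitely often.
\end{rem}

The proof uses a solvable family of chains with $d=1$, for which we
omit the phase. Let $\Psi:\bbZ_+\to\bbN$ be nondecreasing with
$\Psi(k)>k$, and let $p:\bbZ_+\to(0,\infty)$ decrease strictly to
zero. Let $\vc{Q}[\Psi,p]$ be the generator with the transitions
\begin{align*}
&x\to\min\{k:\Psi(k)\ge x\}&&\text{at rate }1,&&x\ge1,\\
&x\to y&&\text{at rate }p(y-1)-p(y),&&y>x\ge0.
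\end{align*}
We call $k,\Psi(k),\Psi^2(k),\dots$ the {\it orbit} of $k$, and put
$T(k)=\sum_{m=0}^{\infty}p(\Psi^m(k))$.

\begin{lem}\label{lem-family}
Suppose that $T(k)$ is finite for all $k$ and tends to zero. Then
$\vc{Q}[\Psi,p]$ is bounded and satisfies Assumption~\ref{assumpt-BM},
and
\begin{equation}
\frac{p(k)}{1+p(k)}\le1-F(k)\le T(k),\qquad k\in\bbZ_+.
\label{ineqn-family}
\end{equation}
Moreover, if $k<n$ and $k^{\ast}$ is the first point of the orbit of
$k$ with $k^{\ast}\ge n$, then
\begin{equation}
F(k)=F_n(k)F(k^{\ast}).
\label{eqn-family}
\end{equation}
\end{lem}

\begin{proof}
The total rate out of each state is at most $1+p(0)$. The first
transition leads strictly downward, and the second leads from $0$ to
every other state, so the chain is irreducible. We have
\[
r(x;k)=-p(k)\quad(x\le k),\qquad r(x;k)=\ind{x\le\Psi(k)}\quad(x>k).
\]
Thus $r(x;k)\ge r(x+1;k)$ for $x\neq k$, which is the monotonicity.
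These formulas also show that the balance equations are equivalent to
\begin{equation}
\{1+p(k)\}F(k)=F(\Psi(k)),\qquad k\in\bbZ_+.
\label{eqn-cut}
\end{equation}
The function $F(k)=\prod_{m\ge0}\{1+p(\Psi^m(k))\}^{-1}$ solves
(\ref{eqn-cut}), is nondecreasing and satisfies (\ref{ineqn-family}).
It is therefore the stationary distribution function, and the chain is
ergodic. The function $F_n$ satisfies (\ref{eqn-cut}) for $k<n$ and
equals one from $n$ onward. Hence $F/F_n$ is constant along the orbit
from $k$ to $k^{\ast}$, which gives (\ref{eqn-family}).
\end{proof}

We shall choose $\Psi$ so that $k^{\ast}$ alternates between $n$ and
$n+1$ over a long range of $k$. By (\ref{eqn-family}), the difference
$F_n-F$ then oscillates with nearly the largest amplitude that
Theorem~\ref{thm-ratio} permits.

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
The inequality in (a) follows from (\ref{bound-TV}) and
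(\ref{ineqn-eps}). For the lower bounds, it suffices to consider
$d=1$. Indeed, adjoining an independent irreducible phase process
preserves Assumption~\ref{assumpt-BM}, the numbers $\varepsilon_k$,
the agreement of rows, and all the distances between stationary
distribution vectors estimated below.

We begin with some properties of
\[
M(n):=\frac{E(n)}{2\theta(n)}
=\min_{m\in\bbZ_+}\Big\{m+\frac{\theta(2m)}{\theta(n)}\Big\}.
\]
For every fixed $m$, we have $\limsup_nE(n)\le2\theta(2m)$ and
$M(n)\ge\min\{m,\theta(2m)/\theta(n)\}$. Hence $E(n)\to0$ and
$M(n)\to\infty$. Taking $m=\lceil k/2\rceil$ in the definition of
$M(n)$, we also obtain
\begin{equation}
\Big\{M(n)-\frac{k+1}{2}\Big\}\theta(n)\le\theta(k),\qquad k\in\bbZ_+.
\label{ineqn-M}
\end{equation}
The case $k=n$ shows that $M(n)\le(n+3)/2$.

Next, we construct $\Psi$ and $p$. Take any $n_1$ with $M(n_1)\ge4$,
and put $z_1=0$. Given $n_j$, put $z_{j+1}=n_j+1$ and choose
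$n_{j+1}>n_j$ so large that
\begin{equation}
M(n_{j+1})\ge(j+1)(z_{j+1}+4),\qquad
E(n_{j+1})\le\frac{\theta(n_j)}{M(n_j)}.
\label{cond-nj}
\end{equation}
Write $\theta_j=\theta(n_j)$, $M_j=M(n_j)$ and
$N_j=\lfloor M_j-(z_j+3)/2\rfloor$. Then $M_j\ge4$, $N_j\ge2$ and
$z_j+2N_j\le2M_j-3\le n_j$. On the $j$th segment $\{z_j,\dots,n_j\}$,
define
\[
\Psi(k)=
\begin{cases}
k+2,& z_j\le k\le z_j+2N_j-3,\\
n_j,& k=z_j+2N_j-2,\\
n_j+1,& z_j+2N_j-1\le k\le n_j,
\end{cases}
\]
and let $p$ be strictly decreasing with
\[
(1-2/M_j)\theta_j\le p(k)\le(1-1/M_j)\theta_j.
\]
The function $\Psi$ is nondecreasing and $\Psi(k)>k$. By
(\ref{cond-nj}), $\theta_{j+1}\le E(n_{j+1})\le\theta_j/4$, so $p$
decreases strictly to zero on all of $\bbZ_+$.

We now check that $\vc{Q}=\vc{Q}[\Psi,p]$ belongs to
$\mathcal{M}_1(\theta)$. An orbit coming from below enters the
$\ell$th segment at $z_{\ell}$ and has $N_{\ell}+1\le M_{\ell}$ points
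in it. Since (\ref{cond-nj}) implies $E(n_{\ell+1})\le E(n_{\ell})/2$,
we have
\begin{equation}
T(n_j+1)\le\sum_{\ell>j}M_{\ell}\theta_{\ell}
=\frac12\sum_{\ell>j}E(n_{\ell})\le E(n_{j+1})\le\frac{\theta_j}{M_j}.
\label{ineqn-T1}
\end{equation}
Let $k$ lie in the $j$th segment, and let $\nu(k)\ge1$ be the number
of points of its orbit in that segment. Then
\begin{equation}
T(k)\le\nu(k)(1-1/M_j)\theta_j+\theta_j/M_j\le\nu(k)\theta_j.
\label{ineqn-T2}
\end{equation}
If $k\ge z_j+2N_j-1$, then $\nu(k)=1$ and $T(k)\le\theta_j\le\theta(k)$.
Otherwise
\[
\nu(k)\le N_j+1-\frac{k-z_j}{2}\le M_j-\frac{k+1}{2},
\]
and $T(k)\le\theta(k)$ follows from (\ref{ineqn-M}). By
Lemma~\ref{lem-family}, $\vc{Q}$ is bounded and lies in
$\mathcal{M}_1(\theta)$.

We estimate the error at $n=n_j$, dropping the subscript $j$ from
$z_j$, $N_j$ and $M_j$. For $z\le k\le z+2N-1$, we have $k<n$, and
$k^{\ast}$ equals $n$ or $n+1$ according as $k-z$ is even or odd. By
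(\ref{eqn-family}), $F_n(k)-F(k)=F_n(k)\{1-F(k^{\ast})\}$, where
$F(z)\le F_n(k)\le1$. This difference is at least $F(z)\{1-F(n)\}$ in
the even case and at most $1-F(n+1)$ in the odd case. Adding its
absolute increments over the range of $k$ yields
\begin{equation}
\|\vpin-\vc{\pi}\|\ge
L_j:=(2N-1)\big[F(z)\{1-F(n)\}-\{1-F(n+1)\}\big].
\label{defn-L}
\end{equation}
Here $2N-1\ge2M-z-6$. Furthermore, (\ref{ineqn-family}),
(\ref{ineqn-T1}) and (\ref{ineqn-T2}) give
\[
F(z)\ge1-\frac{E(n)}{2},\qquad
1-F(n)\ge\frac{(1-2/M)\theta(n)}{1+\theta(n)},\qquad
1-F(n+1)\le\frac{\theta(n)}{M}.
\]
Since $E(n)=2M\theta(n)$, it follows that $L_j\ge\{1-o(1)\}E(n_j)$
whenever $n_j\to\infty$ and $z_j/M_j\to0$. Taking $j=1$ and letting
$n_1\to\infty$ proves (a). Keeping the chain fixed and letting
$j\to\infty$ proves (b), because of (\ref{cond-nj}).

It remains to prove (c). Take $j=1$ and $n=n_1$, so that $z=0$. Let
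$\Psi'$ agree with $\Psi$ except that $\Psi'(2N-2)=n+1$, and use
primes for the quantities of $\vc{Q}'=\vc{Q}[\Psi',p]$. The function
$\Psi'$ is nondecreasing and $\Psi'\ge\Psi$. Hence $T'\le T$ and
$\vc{Q}'\in\mathcal{M}_1(\theta)$. For $x\le n$, the conditions
$\Psi(k)\ge x$ and $\Psi'(k)\ge x$ are equivalent, so $\vc{Q}$ and
$\vc{Q}'$ have the same rows $0,\dots,n$ and the same $F_n$. The orbit
of $n+1$ is also unchanged, and thus $F'(n+1)=F(n+1)$. For
$0\le k\le2N-1$, (\ref{eqn-family}) now gives
\[
F'(k)-F(k)=
\begin{cases}
F_n(k)\{F(n+1)-F(n)\},& k\text{ even},\\
0,& k\text{ odd}.
\end{cases}
\]
As in (\ref{defn-L}), we conclude that
$\|\vc{\pi}'-\vc{\pi}\|\ge L_1$. Since
$\widehat{\vc{\pi}}_n(\vc{Q})=\widehat{\vc{\pi}}_n(\vc{Q}')$, the
error is at least $L_1/2$ for one of the two generators. This proves
(c).
\end{proof}

\section{Error bounds under drift conditions}\label{sec-drift}

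A drift condition says how fast the chain descends, as well as how
light its stationary tail is. In this section, we use this additional
information and include chains that are only dominated by a BMMC.

\begin{assumpt}\label{assumpt-dom}
$\vc{Q}\prec_d\wt{\vc{Q}}$, where $\wt{\vc{Q}}\in\sfBM_d$ is ergodic.
\end{assumpt}

\begin{assumpt}\label{assumpt-drift}
For some $b\in(0,\infty)$, $K\in\bbZ_+$, column vector
$\vc{v}\ge\vc{e}$ and nondecreasing function
$\phi:[1,\infty)\to(0,\infty)$,
\begin{equation}
\wt{\vc{Q}}\vc{v}\le-\phi\circ\vc{v}+b\vc{1}_K.
\label{ineqn-drift}
\end{equation}
\end{assumpt}

The setting of \cite[Theorem~5.1]{Masu17} is the case where $K=0$,
$\phi(x)=cx$ and $v(k,i)$ is nondecreasing in $k$. The ergodicity of
$\wt{\vc{Q}}$, which we assume, is there inferred from the drift
condition. Let
\[
V_n=\inf_{(k,i)\in\bbF^{>n}}v(k,i),\qquad
H(x)=\int_1^x\frac{\rmd y}{\phi(y)},\qquad
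\kappa(x)=\frac{H(x)}{x-1},
\]
with $\kappa(1)=1/\phi(1)$. The function $H$ is familiar from the
theory of subgeometric ergodicity \cite{Douc04} and was used for
truncations in \cite{Masu16}. As $\kappa(x)$ is the average of
$1/\phi$ over $[1,x]$, it is nonincreasing and
$\kappa(x)\ge1/\phi(x)$.

The next lemma bounds the whole error in terms of the error on the
exceptional set of the drift condition. It does not use monotonicity.

\begin{lem}\label{lem-local}
Let $\vc{G}=(g(x,y))$ be a regular generator on a countable set, with
a stationary distribution vector $\vc{\eta}$. Suppose that
$\vc{G}\vc{v}\le-\phi\circ\vc{v}+b\vc{1}_{\bbC}$, where $\bbC$ is a set
of states and $b$, $\vc{v}$, $\phi$ are as in
Assumption~\ref{assumpt-drift}. Let $V\ge1$ be such that
$\bbB=\{x:v(x)<V\}$ is finite, and let $\vc{\eta}'$ be a probability
vector with
\begin{equation}
\sum_{x\in\bbB}\eta'(x)g(x,y)\le0,\qquad y\in\bbB.
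\label{cond-subinv}
\end{equation}
Then
\[
\|\vc{\eta}-\vc{\eta}'\|\le2b\kappa(V)
+2b\sum_{x\in\bbB\cap\bbC}\frac{(\eta(x)-\eta'(x))^+}{\phi(v(x))}.
\]
\end{lem}

\begin{proof}
Let $\zeta(x)=\min\{\eta(x),\eta'(x)\}\ind{x\in\bbB}$ and
$\vc{\omega}=\vc{\eta}-\vc{\zeta}$. Then
$\omega(x)\ge(\eta(x)-\eta'(x))^+$, with equality on $\bbB$. Thus
$\|\vc{\eta}-\vc{\eta}'\|\le2\vc{\omega}\vc{e}$.

Since $\vc{\eta}\vc{G}=\vc{0}$, the vector $\vc{\eta}$ also satisfies
(\ref{cond-subinv}). Fix $y\in\bbB$. One of $\vc{\eta}$ and
$\vc{\eta}'$ agrees with $\vc{\zeta}$ at $y$, and it is at least
$\vc{\zeta}$ at all other states. The off-diagonal elements of
$\vc{G}$ are nonnegative, and so $(\vc{\zeta}\vc{G})(y)\le0$. For
$y\notin\bbB$, we have $(\vc{\zeta}\vc{G})(y)\ge0$ because
$\zeta(y)=0$.

Put $\vc{h}=H\circ\vc{v}$, that is, $h(y)=\kappa(v(y))\{v(y)-1\}$. The
difference $h(y)-\kappa(V)\{v(y)-1\}$ is nonnegative on $\bbB$ and
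nonpositive off $\bbB$. Its product with $(\vc{\zeta}\vc{G})(y)$ is
therefore never positive, and
\begin{equation}
\vc{\zeta}\vc{G}\vc{h}
\le\kappa(V)\,\vc{\zeta}\vc{G}(\vc{v}-\vc{e})
=\kappa(V)\,\vc{\zeta}\vc{G}\vc{v}\le b\kappa(V)\zeta(\bbC).
\label{ineqn-zeta}
\end{equation}
These sums converge absolutely, because $\vc{\zeta}$ has finite
support, $\vc{0}\le\vc{h}\le\vc{v}/\phi(1)$, and the drift condition
implies $\sum_y|g(x,y)|v(y)<\infty$ for every $x$.

Since $\phi$ is nondecreasing,
$h(y)-h(x)\le\{v(y)-v(x)\}/\phi(v(x))$ for all $x$ and $y$. Hence
\begin{equation}
(\vc{G}\vc{h})(x)\le\frac{(\vc{G}\vc{v})(x)}{\phi(v(x))}
\le-1+\frac{b\,\ind{x\in\bbC}}{\phi(v(x))}.
\label{ineqn-Gh}
\end{equation}
Lemma~\ref{lem-mean} gives $\vc{\eta}(\vc{G}\vc{h})\ge0$, so that
$-\vc{\omega}(\vc{G}\vc{h})\le\vc{\zeta}\vc{G}\vc{h}$. We sum
(\ref{ineqn-Gh}) against $\vc{\omega}$ and use (\ref{ineqn-zeta}) to
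obtain
\[
\vc{\omega}\vc{e}\le
b\sum_{x\in\bbB\cap\bbC}\frac{\omega(x)}{\phi(v(x))}
+\frac{b\,\omega(\bbC\setminus\bbB)}{\phi(V)}+b\kappa(V)\zeta(\bbC).
\]
The last two terms add up to at most $b\kappa(V)$, because
$1/\phi(V)\le\kappa(V)$ and
$\omega(\bbC\setminus\bbB)+\zeta(\bbC)\le\eta(\bbC)\le1$.
\end{proof}

Block monotonicity controls the remaining sum, in two ways.

\begin{thm}\label{thm-drift}
If Assumptions~\ref{assumpt-dom} and \ref{assumpt-drift} hold, then
the following are true for all $n\in\bbN$.
\begin{enumerate}
\item If $\vc{Q}=\wt{\vc{Q}}$, then, whatever the value of $K$,
\begin{equation}
\|\vpin-\vc{\pi}\|\le2b\kappa(V_n)
+2b\varepsilon_n\sum_{k=1}^K\sum_{i\in\bbD}\frac{\varpi(i)}{\phi(v(k,i))},
\qquad
\varepsilon_n\le\frac{b}{\varpi_{\min}\phi(V_n)}.
\label{bound-K}
\end{equation}
\item If $K=0$, then, whether or not $\vc{Q}$ is block-monotone,
\begin{equation}
\|\vpin-\vc{\pi}\|\le2b\kappa(V_n).
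\label{bound-0}
\end{equation}
\end{enumerate}
\end{thm}

\begin{rem}\label{rem-rates}
Both bounds tend to zero whenever $\phi(V_n)\to\infty$. For
$\phi(x)=cx^{\alpha}$ with $0<\alpha<1$, they are $O(V_n^{-\alpha})$.
For $\phi(x)=cx$, the bound (\ref{bound-K}) gives
\[
\|\vpin-\vc{\pi}\|\le\frac{2b}{c}
\Big(\frac{\log V_n}{V_n-1}+\frac{bK}{c\,\varpi_{\min}V_n}\Big),
\]
where the first fraction in the parentheses is read as one if $V_n=1$.
Thus $K$ enters only through a term of lower order.
\end{rem}

\begin{rem}\label{rem-compare}
In its setting, \cite[Theorem~5.1]{Masu17} states that, for all
$t\ge0$,
\begin{equation}
\|\vpin-\vc{\pi}\|\le\frac{b}{c}
\Big(4\rme^{-ct}+2t\sum_{j\in\bbD}\frac{|\wt{q}(n,j;n,j)|}{v(n,j)}\Big).
\label{bound-old}
\end{equation}
The drift condition at $(n,j)$ forces $|\wt{q}(n,j;n,j)|\ge c$, and
$\min_jv(n,j)\le V_n$. The sum in (\ref{bound-old}) is therefore at
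least $c/V_n$. Minimizing over $t$, we see that the right hand side of
(\ref{bound-old}) is at least
\[
\frac{2b}{c}\cdot\frac{1+\log(2V_n)}{V_n}
>\frac{2b}{c}\cdot\frac{1+\log V_n}{V_n}\ge2b\kappa(V_n),
\]
where the last step uses $\log x\le x-1$. Hence (\ref{bound-0}) is
strictly smaller than (\ref{bound-old}) for every $n$ and $t$. In
addition, (\ref{bound-0}) tends to zero as soon as $V_n\to\infty$,
whereas (\ref{bound-old}) can be made to do so only if
$|\wt{q}(n,j;n,j)|/v(n,j)\to0$ for all $j$.
\end{rem}

\begin{rem}\label{rem-level-zero}
The restriction $K=0$ has a cost that no choice of $\vc{v}$ avoids.
By Lemma~\ref{lem-mean}, it implies
$\phi(V_n)\wt{\pi}(\bbF^{>n})\le b\,\wt{\pi}(\bbF^{\leqslant0})$. Thus
the bounds (\ref{bound-0}) and (\ref{bound-old}) are both at least
$2\wt{\pi}(\bbF^{>n})/\wt{\pi}(\bbF^{\leqslant0})$. Let
$\vc{Q}=\wt{\vc{Q}}$ describe the M/M/$\infty$ queue with load
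$\varrho$. This quantity is then at least $2\varrho^{n+1}/(n+1)!$,
which is at least two for all $n\le2\varrho-2$. In contrast, the bound
$(n+2)\varepsilon_n$ of Theorem~\ref{thm-TV} is exponentially small in
$\varrho$ already at $n=\lfloor3\varrho/2\rfloor$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm-drift}]
For (a), we apply Lemma~\ref{lem-local} with $\vc{G}=\vc{Q}$,
$\vc{\eta}=\vc{\pi}$, $\vc{\eta}'=\vpin$, $\bbC=\bbF^{\leqslant K}$ and
$V=V_n$. The set $\bbB$ is contained in $\bbF^{\leqslant n}$.
Condition (\ref{cond-subinv}) follows from the balance equations of
$\Qn$, since each element of $\Qn$ is at least the corresponding
element of $\vc{Q}$. By Theorems~\ref{thm-ratio} and \ref{thm-TV}~(a),
the quantity $(\pi(k,i)-\pin(k,i))^+$ is zero for $k=0$ and at most
$\varpi(i)\varepsilon_n$ for $k\ge1$. This gives the first inequality
in (\ref{bound-K}). Lemma~\ref{lem-mean} gives
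$\phi(V_n)\pi(\bbF^{>n})\le b$, and the second inequality follows from
(\ref{ineqn-eps}).

For (b), take the generator $\vc{G}$ on $\bbS$ and the vectors
$\vc{\eta}$, $\vc{\eta}'$ of Lemma~\ref{lem-coupling}. By
(\ref{eqn-coupling-marginals}), the function $(k,m,i)\mapsto v(m,i)$
satisfies the drift condition of Lemma~\ref{lem-local} with
$\bbC=\{(0,0,i):i\in\bbD\}$. For $V=V_n$, the set $\bbB$ is contained
in the finite set $\bbS^{\leqslant n}$, and (\ref{cond-subinv}) follows
from (\ref{ineqn-coupling}). The only state of $\bbS$ with $m=0$ and
phase $i$ is $(0,0,i)$. Hence
\[
\eta(0,0,i)=\wt{\pi}(0,i)=\eta'(0,0,i),\qquad i\in\bbD,
\]
and Lemma~\ref{lem-local} yields
$\|\vc{\eta}-\vc{\eta}'\|\le2b\kappa(V_n)$. Passing to the
$(k,i)$-marginals does not increase this distance, which proves
(\ref{bound-0}).
\end{proof}

We close this section by showing that parts (a) and (b) of
Theorem~\ref{thm-drift} cannot be combined, and that
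Theorem~\ref{thm-TV} does not extend to dominated chains.

\begin{prop}\label{prop-counter}
Let $d=1$ and $n\in\bbN$. Consider the pairs $(\vc{Q},\wt{\vc{Q}})$
that satisfy Assumption~\ref{assumpt-dom},
Assumption~\ref{assumpt-drift} with $v(k)=2^k$, $\phi(x)=x$, $b=4$ and
$K=1$, and $\wt{\pi}(\bbF^{>k})\le4^{-k}$ for all $k$. The supremum of
$\|\vpin-\vc{\pi}\|$ over these pairs is two.
\end{prop}

\begin{proof}
For $\delta\in(0,1)$, let $\wt{\vc{Q}}$ be the birth-and-death
generator with
\[
\wt{q}(0;1)=\delta,\qquad\wt{q}(1;0)=\delta^2,\qquad
\wt{q}(k;k+1)=1,\quad\wt{q}(k+1;k)=4\quad(k\ge1).
\]
It is monotone and ergodic, and
$\wt{\pi}(\bbF^{>k})=4^{-k}\wt{\pi}(\bbF^{>0})$. The $k$th element of
$\wt{\vc{Q}}\vc{v}$ is $\delta$ for $k=0$, $2-\delta^2$ for $k=1$ and
$-2^k$ for $k\ge2$, so the drift condition holds.

Let $\vc{Q}$ be obtained by adding a transition from $n+1$ to $0$ at
rate one. Then $\vc{Q}\prec_1\wt{\vc{Q}}$. The truncation $\Qn$ does
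not contain the new transition, and hence
$\pin(0)=\delta\,\pin(1)\le\delta$. Under $\vc{Q}$, a visit to state
$0$ lasts $1/\delta$ on average. The mean passage time from $1$ to $0$
is at most its value with the direct transition $1\to0$ deleted, which
is finite and independent of $\delta$. Therefore $\pi(0)\to1$ and
$\|\vpin-\vc{\pi}\|\to2$ as $\delta\downarrow0$.
\end{proof}

\begin{rem}
Theorem~\ref{thm-TV} also depends on the choice of augmentation. The
first-column augmentation of the monotone generator $\wt{\vc{Q}}$
above has an additional transition from $n$ to $0$ at rate one. By the
same argument, its stationary probability of state $0$ tends to one as
$\delta\downarrow0$, although $\wt{\pi}(0)\le\delta$.
\end{rem}

\section{Applications}\label{sec-appl}

We revisit the queue of \cite[Section~6]{Masu17} in the case without
disasters. Customers arrive according to a batch Markovian arrival
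process \cite{Luca91} with $d\times d$ rate matrices $\vc{D}(m)$,
$m\in\bbZ_+$. When $k$ customers are present, one of them departs at
rate $\mu(k)$, where $\mu(0)=0$. The nonzero blocks of the generator
are
\[
\vc{Q}(k;k-1)=\mu(k)\vc{I},\qquad
\vc{Q}(k;k)=\vc{D}(0)-\mu(k)\vc{I},\qquad
\vc{Q}(k;k+m)=\vc{D}(m)\quad(m\in\bbN).
\]
This generator is block-monotone \cite{Masu17}, with
$\vc{\Xi}=\sum_m\vc{D}(m)$. It is regular because arrivals and phase
changes occur at bounded rates. We assume that it is irreducible and
that the arrival rate $\lambda=\vc{\varpi}\sum_mm\vc{D}(m)\vc{e}$ is
finite. In each of the two cases below, ergodicity follows from the
drift condition by Foster's criterion \cite{Meyn93}.

\subsection{Case of light-tailed batch sizes}

Suppose that $\widehat{\vc{D}}(z)=\sum_mz^m\vc{D}(m)$ is finite for
some $z>1$ and that $\liminf_{k\to\infty}\mu(k)>\lambda$. Let
$\delta_D(z)$ be the eigenvalue of $\widehat{\vc{D}}(z)$ with the
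largest real part, and let $\vc{u}(z)=(u(z,i))\ge\vc{e}$ be a
corresponding right eigenvector. We have $\delta_D(1)=0$ and
$\delta_D'(1)=\lambda$ \cite[Section~6]{Masu17}. Hence there are
$K\in\bbZ_+$ and $\beta>1$ such that
\[
c:=(1-\beta^{-1})\inf_{k>K}\mu(k)-\delta_D(\beta)>0.
\]
As in \cite{Masu17}, take $v(k,i)=\beta^ku(\beta,i)$. Then
\[
(\vc{Q}\vc{v})(k,i)=\{\delta_D(\beta)-(1-\beta^{-1})\mu(k)\}v(k,i),
\]
so (\ref{ineqn-drift}) holds with $\wt{\vc{Q}}=\vc{Q}$, $\phi(x)=cx$
and $b=\{c+\delta_D(\beta)\}\beta^K\max_iu(\beta,i)$. Since
$V_n\ge\beta^{n+1}$, Theorem~\ref{thm-TV}~(b) and the second
inequality in (\ref{bound-K}) give
\[
\|\vpin-\vc{\pi}\|\le\frac{b}{c\,\varpi_{\min}}\,(n+2)\beta^{-n-1},
\qquad n\in\bbN.
\]
The corresponding bound in \cite[Section~6.1]{Masu17} grows with
$\mu(n)$. It also requires $\inf_{k\ge1}\mu(k)>\lambda$, which in a
many-server queue means that one server alone could carry the load.

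\subsection{Case of infinitely many servers}

Suppose that $\mu(k)=k\mu$ with $\mu>0$. We impose nothing on the
batch sizes beyond $\lambda<\infty$. Let $\lambda^{\ast}$ be the
largest element of $\sum_mm\vc{D}(m)\vc{e}$, and put
$\rho=2\lambda^{\ast}/\mu$. For $v(k,i)=k+1$,
\[
(\vc{Q}\vc{v})(k,i)\le\lambda^{\ast}-k\mu
=-\frac{\mu}{2}\,v(k,i)+\frac{\mu}{2}(\rho+1-k).
\]
Thus (\ref{ineqn-drift}) holds with $\wt{\vc{Q}}=\vc{Q}$,
$\phi(x)=\mu x/2$, $b=\mu(\rho+1)/2$ and $K=\lceil\rho\rceil$. Here
$V_n=n+2$ and $\sum_{k=1}^K(k+1)^{-1}\le\log(\rho+2)$.
Theorem~\ref{thm-drift}~(a) therefore yields
\[
\|\vpin-\vc{\pi}\|\le2(\rho+1)
\Big\{\frac{\log(n+2)}{n+1}
+\frac{(\rho+1)\log(\rho+2)}{\varpi_{\min}(n+2)}\Big\},
\qquad n\in\bbN.
\]
With a Lyapunov function of linear growth, the bound (\ref{bound-old})
stays away from zero for this queue, because $|q(n,j;n,j)|\ge n\mu$.

\appendix

\section{Ordered coupling}\label{app-coupling}

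Pathwise orderings of block-wise dominated chains are given in
\cite[Appendix~A]{Masu17}. We need a Markovian version that treats
$\vc{Q}$ and $\Qn$ alike up to level $n$. The construction is a
standard order-preserving coupling of generators (cf.\
\cite[Chapter~5]{Chen04}). Let
\[
\bbS=\{(k,m,i):0\le k\le m,\ i\in\bbD\},\qquad
\bbS^{\leqslant n}=\{(k,m,i)\in\bbS:m\le n\}.
\]

\begin{lem}\label{lem-coupling}
Suppose that Assumption~\ref{assumpt-dom} holds, and let $n\in\bbN$.
Then $\vc{Q}$ is regular, and $\vc{\pi}$ and $\vpin$ exist and are
unique. Furthermore, there are a regular generator $\vc{G}=(g(x,y))$
and probability vectors $\vc{\eta}$, $\vc{\eta}'$ on $\bbS$ with the
following properties.
\begin{enumerate}
\item For $x=(k,m,i)\in\bbS$,
\begin{equation}
\sum_{m'}g(x,(k',m',j))=q(k,i;k',j),\qquad
\sum_{k'}g(x,(k',m',j))=\wt{q}(m,i;m',j).
\label{eqn-coupling-marginals}
\end{equation}
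\item The $(k,i)$-marginals of $\vc{\eta}$ and $\vc{\eta}'$ are
$\vc{\pi}$ and $\vpin$, respectively. Both vectors have the
$(m,i)$-marginal $\wt{\vc{\pi}}$.
\item The vector $\vc{\eta}$ is stationary for $\vc{G}$, and
\begin{equation}
\sum_{x\in\bbS^{\leqslant n}}\eta'(x)g(x,y)\le0,
\qquad y\in\bbS^{\leqslant n}.
\label{ineqn-coupling}
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Fix $x=(k,m,i)\in\bbS$, and put
$\Lambda=|q(k,i;k,i)|+|\wt{q}(m,i;m,i)|$. For $j\in\bbD$, define
nonnegative measures on $\bbZ_+$ by
\[
\alpha_j(\ell)=q(k,i;\ell,j)+\Lambda\ind{(\ell,j)=(k,i)},\qquad
\wt{\alpha}_j(\ell)=\wt{q}(m,i;\ell,j)+\Lambda\ind{(\ell,j)=(m,i)}.
\]
They have the same total mass by Proposition~\ref{prop-phase}. We
claim that $\alpha_j([\ell,\infty))\le\wt{\alpha}_j([\ell,\infty))$
for every $\ell$. If $j=i$ and $k<\ell\le m$, this follows from
\[
\alpha_i([\ell,\infty))\le|q(k,i;k,i)|=\wt{\alpha}_i(m).
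\]
In all other cases, the terms containing $\Lambda$ contribute equally
to the two sides, and Definition~\ref{defn-BM} gives
\[
s(k,i;\ell,j)\le\wt{s}(k,i;\ell,j)\le\wt{s}(m,i;\ell,j).
\]
This proves the claim. Matching quantiles, we obtain a measure
$\gamma_j$ on $\{(k',m'):k'\le m'\}$ with marginals $\alpha_j$ and
$\wt{\alpha}_j$. The formula
\[
g(x,(k',m',j))=\gamma_j(k',m')-\Lambda\ind{(k',m',j)=x}
\]
then defines a generator that satisfies
(\ref{eqn-coupling-marginals}).

By the second identity in (\ref{eqn-coupling-marginals}), the exit
time of the $\vc{G}$-chain from the finite set $\bbS^{\leqslant L}$
has the law of the exit time of the $\wt{\vc{Q}}$-chain from
$\bbF^{\leqslant L}$. These times tend to infinity with $L$, and so
$\vc{G}$ is regular. It follows from (\ref{eqn-coupling-marginals})
that the $(k,i)$- and $(m,i)$-components are non-explosive Markov
chains with generators $\vc{Q}$ and $\wt{\vc{Q}}$. The $\vc{G}$-chain
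is at $(0,0,1)$ exactly when its $(m,i)$-component is at $(0,1)$.
Hence $(0,0,1)$ is positive recurrent and is reached from every state.
Thus $\vc{G}$ has a stationary distribution vector $\vc{\eta}$, whose
marginals are stationary for $\vc{Q}$ and $\wt{\vc{Q}}$. Starting from
$(k,k,i)$, we also see that the $\vc{Q}$-chain reaches $(0,1)$ from
every state, so that $\vc{\pi}$ is unique.

Now restrict the rows of $\vc{G}$ to the states with $k\le n$, and
redirect each transition into $(k',m',j)$ to $(\min\{k',n\},m',j)$.
The resulting generator $\vc{G}'$ satisfies
(\ref{eqn-coupling-marginals}) with $\Qn$ in place of $\vc{Q}$. By the
preceding argument, $\vpin$ is unique and $\vc{G}'$ has a stationary
distribution vector $\vc{\eta}'$ with marginals $\vpin$ and
$\wt{\vc{\pi}}$. We extend it by zeros to $\bbS$. Only transitions
with $m'>n$ have been redirected, and so $\vc{G}'$ and $\vc{G}$ agree
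on $\bbS^{\leqslant n}\times\bbS^{\leqslant n}$. Therefore
$\vc{\eta}'\vc{G}'=\vc{0}$ implies (\ref{ineqn-coupling}).
\end{proof}

\section{A basic lemma}\label{app-basic}

The following inequality is known; see Glynn and Zeevi~\cite{Glyn08}.
We include the short proof because we use it without assuming that
$\vc{h}$ is integrable.

\begin{lem}\label{lem-mean}
Let $\vc{G}$ be a regular generator on a countable set, with a
stationary distribution vector $\vc{\eta}$. If $\vc{h}\ge\vc{0}$ and
$\vc{G}\vc{h}\le A\vc{e}$ for some $A\in[0,\infty)$, then
$\vc{G}\vc{h}$ is $\vc{\eta}$-integrable and
$\vc{\eta}(\vc{G}\vc{h})\ge0$.
\end{lem}

\begin{proof}
Let $\{Z_t\}$ be the Markov chain with generator $\vc{G}$, and put
$\vc{f}=A\vc{e}-\vc{G}\vc{h}\ge\vc{0}$. We apply Dynkin's formula up
to the exit time from a finite set, and then let the set increase to
the whole space. Since $\vc{h}\ge\vc{0}$ and $\vc{G}$ is regular, this
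gives $\EE_x\int_0^tf(Z_u)\,\rmd u\le h(x)+At$. By stationarity, for
all $L,t>0$,
\[
\sum_x\eta(x)\min\{f(x),L\}
=\sum_x\frac{\eta(x)}{t}\,\EE_x\!\int_0^t\min\{f(Z_u),L\}\,\rmd u
\le\sum_x\eta(x)\min\Big\{A+\frac{h(x)}{t},L\Big\}.
\]
Letting $t\to\infty$ and then $L\to\infty$, we obtain
$\vc{\eta}\vc{f}\le A$, which is the assertion.
\end{proof}

\end{document}
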